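# The Number of Experiments Needed for Non-Parametric Correction of a Stable Dynamical Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a known analytic model in dimension $d\ge2$ whose driving term lacks a correction drawn from a Gaussian process with Gaussian kernel. The correction is to be learned on a whole ball from $K$ trajectories, each read $T$ times with noise of variance $\sigma^2$. Put $L=\log(T/\sigma^2)$, and suppose that $L$ is large, $T\ge L^4$ and $K\le L^{d-1}/(\log L)^d$.

When all admissible initial conditions are attracted to one linearly stable equilibrium, we show that the negative logarithm of the best attainable error lies, with high probability, between constant multiples of $(KL)^{1/d}\log L$ and $(KL\log L)^{1/d}\log L$. The first bound is achieved by random initial conditions, experiments of duration about $L$, and Gaussian process regression on smoothed data. The second limits every sequential design. In particular, one trajectory gives a consistent estimator, while an error polynomial in $\sigma^2/T$ requires $L^{d-1}$ experiments, up to powers of $\log L$. The first bound also holds for stable limit cycles, for which we prove no matching limit.

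**Key words.** Model misspecification, dynamical systems, experimental design, Gaussian processes, propagation of smallness.

**AMS subject classifications.** 62K05, 62G08, 37M05, 41A17

## 1. Introduction

A differential equation derived from first principles usually omits some weak effects. One remedy is to retain the equation and learn an additive correction from experiments, with a Gaussian process (GP) as the prior [2]. Shulkind, Horesh and Avron [1] posed the associated design problem. An experiment consists of choosing an initial condition and recording the trajectory that follows, and only $K$ experiments can be afforded. They showed that a greedy choice nearly maximizes the mutual information along the trajectories of the approximate model.

That guarantee compares designs with one another. It leaves open how accurately any of them determines the correction, and hence how large $K$ must be. The difficulty, noted in [1], is that finitely many trajectories do not fill the state space. With data spread over the domain, the Gaussian kernel gives nearly parametric rates for very smooth functions [3]. With data on a few curves, the correction must be extrapolated almost everywhere.

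Three lines of work bear on this question.

- Rates for vector fields of finite smoothness are given in [4, 5, 6]. They concern regions that the trajectories visit or fill increasingly well.
- Uniqueness is possible without coverage for analytic fields. Shumaylov et al. [7] characterize it and prove it for chaotic attractors of large dimension. They also observe that a planar spiral is a set of uniqueness. Their stability analysis concerns mixing dynamics. Boullé et al. [8] study one-shot identification within a finite analytic dictionary.
- Coman and Poletsky [9] and Kadyrov and Lawrence [10] treat polynomials of degree $m$ on one curve $(e^{\lambda_1t},\dots,e^{\lambda_dt})$. For Diophantine real exponents, the size of such a polynomial on the unit polydisc can exceed its size on the curve by the factor $\exp(\Theta(m^d\log m))$, and by no more.

To our knowledge, no rate was known for recovering a non-parametric field away from a few non-chaotic trajectories.

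In this study we determine that rate for the Gaussian kernel, when the system has a stable equilibrium that attracts the admissible initial conditions. We allow measurement error in the states and sequential design, both left for future work in [1]. Let $L=\log(T/\sigma^2)$ be large, with $T\ge L^4$ and $K\le L^{d-1}/(\log L)^d$. Theorems 5 and 7 show that the best attainable error satisfies
$$
c\,(KL)^{1/d}\log L\;\le\;\log\frac1{\text{error}}\;\le\;C\,(KL\log L)^{1/d}\log L \tag{1}
$$
with high probability. The two sides differ by the factor $(\log L)^{1/d}$. In this setting, (1) has the following consequences.

- **One experiment is enough for consistency,** in every dimension. By Corollary 8, it may even be arbitrarily short, at the price of a weaker guarantee.
- **Experiments are far more valuable than readings.** Up to the factors in (1), halving $K$ must be compensated by squaring $T/\sigma^2$.
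- **Polynomial accuracy has a threshold.** An error $(T/\sigma^2)^{-c}$ is achieved with about $L^{d-1}/(\log L)^d$ experiments. It requires at least a constant multiple of $L^{d-1}/(\log L)^{d+1}$.
- **Random initial conditions are nearly optimal.** No sequential design improves the logarithm of the error by more than $O((\log L)^{1/d})$ times the bound they achieve.

The main step is a stability inequality along $K$ trajectories (Theorem 4). It rests on a polynomial inequality in which the cost $m^d$ for one curve is divided by $K$. The proof uses interpolation determinants and multiplication by auxiliary polynomials, both familiar from transcendence theory [11]. The limit on sequential designs comes from simulating an experiment with few linear measurements, so that a standard argument for Gaussian priors [12] applies.

**Study structure.** Section 2 sets up the problem, and Section 3 describes the prior and the estimator. Section 4 proves the main results. Section 5 treats three examples, and Section 6 lists what remains open.

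## 2. Problem Formulation

The state $y(t)\in\mathbb R^d$, $d\ge2$, obeys
$$
\frac{dy}{dt}=X(y),\qquad X=G+F .
$$
The term $G$ is known and real analytic on $\mathbb R^d$. The correction $F$ is unknown. We write $\Phi_t$ for the flow of $X$. The goal is to estimate $F$ on a fixed closed ball $\mathcal D$, which the trajectories need not visit.

### 2.1. Initial Conditions

Initial conditions belong to a compact set $\mathcal Y$ with nonempty interior. We consider two sets of corrections.

- $F\in\mathcal S$ if $\mathcal Y$ lies in the basin of an equilibrium $y_*$ of $X$ whose eigenvalues $\lambda_1,\dots,\lambda_d$ have negative real parts.
- $F\in\mathcal C$ if $\mathcal Y$ lies in the basin of a periodic orbit of $X$ whose nontrivial multipliers $\mu_1,\dots,\mu_{d-1}$ have modulus less than one.

Both sets are open under $C^1$-small perturbations on compact sets. Thus, if $G$ has one of these properties, so does $G+F$ for every small correction. Smallness is not otherwise used.

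We write $y^{(k)}(t)$ for the $k$th trajectory. A design is *randomized* if the points $y^{(k)}(0)\in\mathcal Y$ are independent and have densities bounded by a fixed number $\rho$. Uniform sampling qualifies. So does any predetermined design, such as the greedy design of [1], once each point is replaced by a uniform sample from a nearby ball of fixed radius in $\mathcal Y$.

### 2.2. An Observation Model

Each experiment yields at most $T$ readings
$$
y^{(k)}(t_{k,i})+\epsilon_{k,i},\qquad \epsilon_{k,i}\sim\mathcal N(0,\sigma^2I_d),
$$
with independent errors. Readings after a blow-up, which cannot occur for $F\in\mathcal S\cup\mathcal C$, may be defined arbitrarily. We put
$$
L=\log(T/\sigma^2).
$$

A *sequential procedure* chooses each initial condition in $\mathcal Y$ and each reading time in $[0,\infty)$ using all previous readings. It may be randomized, and it ends by returning an estimate $\hat F$.

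Our estimator uses only the *standard schedule*. This places $T_1=\lfloor T/\lceil L\rceil\rfloor$ equally spaced readings in each unit interval of $[0,\lceil L\rceil]$.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They never depend on $K$, $T$ or $\sigma$. They may depend on $G$, $\mathcal Y$, $\mathcal D$, $\rho$ and the prior, and on $F$ when $F$ is fixed.

## 3. Correction Estimation

### 3.1. Gaussian Processes

The components of $F$ are independent centered GPs with kernel $a^2e^{-|y-y'|^2/2}$. The amplitude $a>0$ is arbitrary, and the bandwidth has been scaled to one. Equivalently,
$$
F=\sum_{\alpha\in\mathbb N^d}\theta_\alpha\phi_\alpha,\qquad
\phi_\alpha(y)=e^{-|y|^2/2}\frac{y^\alpha}{\sqrt{\alpha!}},
$$
with independent $\theta_\alpha\sim\mathcal N(0,a^2I_d)$. Almost surely the coefficients have polynomial growth, meaning $|\theta_\alpha|\le C(1+|\alpha|)^C$. Any such series defines an entire function.

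Let $H$ be the Hilbert space with orthonormal basis $(\phi_\alpha)$, and let $H_m$ be the span of the $\phi_\alpha$ with $|\alpha|\le m$. By Cauchy–Schwarz, every $f\in H$ satisfies
$$
|f(z)|\le\|f\|_H\,e^{|\operatorname{Im}z|^2},\qquad z\in\mathbb C^d. \tag{2}
$$
Let $\|f\|_H\le1$, and let $Q$ be the Taylor polynomial of $f$ of degree less than $m$ at a real point $y_0$. Cauchy's estimate on complex discs of radius $\sqrt m$ gives, for real $y$,
$$
|f(y)-Q(y)|\le2\left(\frac{e|y-y_0|}{\sqrt m}\right)^m\qquad\text{if }|y-y_0|\le\tfrac12\sqrt m. \tag{3}
$$

### 3.2. Polynomial Inequalities

We use four classical facts. In the first two, $B\subset\mathbb R^n$ is a ball and $Q$ is a polynomial of degree at most $q$.

**(P1)** For measurable $E\subset B$, we have $\sup_B|Q|\le(4n|B|/|E|)^q\sup_E|Q|$ [13]. The case of complex coefficients follows by taking the real part of a suitable $e^{is}Q$.

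**(P2)** Enlarging $B$ concentrically by a factor $R\ge1$ multiplies $\sup|Q|$ by at most $(2R)^q$. Also, every coefficient of $Q$ is at most $C_B^q\sup_B|Q|$ in modulus. These follow from the inequalities of Chebyshev and Bernstein–Walsh.

**(P3)** Write $\|P\|$ for the Euclidean norm of the coefficients. If $P$ and $Q$ have degree at most $M/2$ in each of $n$ variables, then $\|P\|\,\|Q\|\le2^{nM}\|PQ\|$ [14].

**(P4)** Let $Q$ have degree at most $N$ on an interval $I$ that carries at least $8N^2$ equally spaced points. Then
$$
\sup_I|Q'|\le\frac{2N^2}{|I|}\sup_I|Q|,\qquad \sup_I|Q|\le6N\operatorname{rms}(Q),
$$
where rms is the root mean square over those points. The first bound is Markov's inequality. It shows that $|Q|\ge\frac12\sup_I|Q|$ on a subinterval of relative length $1/(4N^2)$, which gives the second.

A unit vector $f\in H_m$ is $\phi_0$ times a polynomial that has a coefficient of modulus at least $(m!\dim H_m)^{-1/2}$. Hence (P1) and (P2) give
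$$
\|f\|_{L^2(\mathcal D)}\ge e^{-Cm\log m}\qquad(f\in H_m,\ \|f\|_H=1,\ m\ge2). \tag{4}
$$

### 3.3. The Estimator

On each unit interval of each experiment, fit a polynomial $\hat y$ of degree $N=\lceil L\log L\rceil$ to the readings by least squares, as in [15]. At each of the $J$ reading times $t_j$, form
$$
\hat y_j=\hat y(t_j),\qquad \hat u_j=\hat y'(t_j)-G(\hat y_j).
$$
Define
$$
\hat F=\operatorname*{argmin}_{f\in H^d}\left\{\|f\|_{H^d}^2+\frac{e^{2L/3}}{J}\sum_{j=1}^J|f(\hat y_j)-\hat u_j|^2\right\}. \tag{5}
$$
This is the GP posterior mean used in [1], applied to smoothed data with a prescribed noise variance. It requires only linear algebra and no knowledge of the attractor.

**Lemma 1.** *Let $F\in\mathcal S\cup\mathcal C$ have coefficients of polynomial growth. Let $T\ge L^4$ and $K\le L^{d-1}$, with $L$ large. There is $\bar F\in H^d$ with $\sup_{\mathcal D}|F-\bar F|\le e^{-L}$ such that, with probability at least $1-e^{-L/2}$, the function $f=\hat F-\bar F$ satisfies*
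$$
\|f\|_{H^d}\le L^C,\qquad |f(y^{(k)}(t))|\le e^{-L/4}\quad(k\le K,\ 0\le t\le L).
$$
*If all readings are instead equally spaced in one fixed interval $[0,t_f]$, and the fit is made on that interval, the same holds for $0\le t\le t_f$.*

*Proof.* Let $\bar F$ be the part of the series with $|\alpha|\le L$. Then $\|\bar F\|_{H^d}\le L^C$. Since $\alpha!\ge|\alpha|!\,d^{-|\alpha|}$, we have $|F-\bar F|\le e^{-L}$ on any fixed bounded set when $L$ is large.

Forward trajectories from $\mathcal Y$ stay in a compact set. They therefore extend to uniformly bounded holomorphic functions in a fixed complex neighborhood of $[0,\infty)$. On each unit interval they can be approximated in $C^1$, by polynomials of degree $N$, with error $Ce^{-cN}\le e^{-L}$.

We have $T_1\ge8N^2$ for large $L$. On one interval, the projection of the noise onto polynomials has squared rms equal to $\sigma^2/T_1$ times a $\chi^2_{d(N+1)}$ variable. With probability at least $1-e^{-L/2}$, all $K\lceil L\rceil$ of these variables are at most $L^2$. On this event, (P4) gives
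$$
|\hat y-y^{(k)}|+|\hat y'-(y^{(k)})'|\le L^Ce^{-L/2}
$$
on every interval. Consequently $|\hat u_j-\bar F(\hat y_j)|\le e^{-L/3}$.

Comparing $\hat F$ with $\bar F$ in (5) shows that the minimum is at most $L^C$. So $\|f\|_{H^d}\le L^C$, and the rms of $f(\hat y_j)$ is at most $L^Ce^{-L/3}$. By (2), $f$ has Lipschitz constant at most $L^C$. It follows that the rms of $f\circ y^{(k)}$ over the readings of any single interval is also at most $L^Ce^{-L/3}$.

By (2) again, $f\circ y^{(k)}$ is holomorphic and bounded by $L^C$ near that interval. It is therefore within $e^{-L}$ of a polynomial of degree $N$. Applying (P4) to this polynomial bounds $f\circ y^{(k)}$ by $e^{-L/4}$ on the whole interval. The proof for $[0,t_f]$ is identical. ∎

## 4. Experimental Design

Lemma 1 shows that the estimation error is small along the trajectories. We now determine how far this smallness spreads.

### 4.1. Non-Resonance

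We call the attractor *non-resonant* if, for some $A>0$ and all nonzero integer vectors $n$,
$$
|\langle n,\lambda\rangle|\ge e^{-A|n|}\quad\text{(equilibrium)},\qquad
|\mu^n-1|\ge e^{-A|n|}\quad\text{(periodic orbit)}. \tag{6}
$$
Here $|n|=\sum_i|n_i|$ and $\mu^n=\prod_i\mu_i^{n_i}$. A correction $F\in\mathcal S\cup\mathcal C$ is *regular* if its attractor is non-resonant and its coefficients have polynomial growth.

**Lemma 2.** *Under the GP prior, almost every $F\in\mathcal S\cup\mathcal C$ is regular.*

*Proof.* We first show that the real matrices whose eigenvalues violate (6) form a Lebesgue null set. Matrices with a repeated or zero eigenvalue are negligible. Near any other matrix, the real eigenvalues and the real and imaginary parts of the conjugate pairs define a submersion.

For $n\ne0$, either the real or the imaginary part of $\langle n,\lambda\rangle$ is a nonzero integer linear form in these coordinates. Thus $|\langle n,\lambda\rangle|<e^{-|n|}$ holds on a set of measure at most $Ce^{-|n|}$ in any bounded box. The Borel–Cantelli lemma gives the claim for equilibria. For multipliers, use logarithms of moduli and arguments as coordinates. Either $\log|\mu^n|$ or $\arg\mu^n$ is then a nonzero integer form, and the exceptional set has measure at most $C|n|e^{-|n|}$.

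Now fix $F_0\in\mathcal S\cup\mathcal C$ and a large ball $B$. Near $F_0$ in $C^3(B)$, the attractor persists. Let $\mathsf A(F)$ be the Jacobian at the equilibrium, or the derivative of the return map to a fixed section at its fixed point. The map $\mathsf A$ is $C^1$.

Its differential at $F_0$ is onto. For an equilibrium, add the field $U(y-y_*)$, where $U$ is an arbitrary matrix. For a periodic orbit, take flow-box coordinates $(s,u)$ in which the orbit is $u=0$. Add a field supported in the box and equal to $(0,\chi(s)Uu)$ near the orbit, where $\int\chi=1$. This inserts a factor $e^U$ into the derivative of the return map.

Finite combinations of the $\phi_\alpha$ are dense in $C^3(B)$. Hence $\mathsf A$ is a submersion in finitely many of the coefficients $\theta_\alpha$, throughout a neighborhood of $F_0$. Conditionally on the other coefficients, these have a density. The preimage of a null set under a submersion is null, so (6) holds almost surely in this neighborhood. Countably many such neighborhoods cover $\mathcal S\cup\mathcal C$. ∎

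### 4.2. Polynomials on $K$ Orbits

Fix a dimension $d'\ge1$. Let $\mathbb D$ be the closed unit polydisc in $\mathbb C^{d'}$, and let $V$ be the image of $\mathbb R^{d'}$ under an invertible complex matrix.

Let $M\ge2$ and $K\le M^{d'}$ be powers of two, and put $r=M^{d'}/K$. Order the box $\mathcal I_M=\{0,\dots,M-1\}^{d'}$ by the injective linear weight $w(\alpha)=\sum_i\alpha_iM^{i-1}$. Cut it into consecutive blocks $\mathcal A_1,\dots,\mathcal A_K$ of $r$ elements each. For $\nu,z\in\mathbb C^{d'}$ we write $\nu^jz=(\nu_i^jz_i)_i$.

**Lemma 3.** *Let $\nu\in\mathbb D$ and $E\ge0$ satisfy*
$$
\prod_{\{\alpha,\beta\}\subset\mathcal A_k,\ \alpha\ne\beta}|\nu^\alpha-\nu^\beta|\ge e^{-Er^2}\qquad(k\le K).
$$
*Let $z_1,\dots,z_K$ be independent points of $V\cap\mathbb D$ with densities at most $\rho'$. For $u>0$, with probability at least $1-e^{-u}$, every polynomial $P$ with exponents in $\mathcal I_{M/2}$ satisfies*
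$$
\|P\|\le\exp\!\big(C(Er+M+Mu/K)\big)\max_{k\le K,\ 0\le j<r}|P(\nu^jz_k)| .
$$
*The constant $C$ depends only on $d'$, $V$ and $\rho'$.*

*Proof.* Put $n=M^{d'}=Kr$. Let $\mathsf V$ be the $n\times n$ matrix with entries $(\nu^jz_k)^\alpha$, with rows indexed by $(k,j)$ and columns by $\alpha\in\mathcal I_M$. Let $\Delta=\det\mathsf V$. We bound $\Delta$ from below, and then show that one small polynomial would force it to be small.

*A large coefficient.* Expand $\Delta$ along the $K$ groups of rows. Each ordered partition $(\mathcal A_1',\dots,\mathcal A_K')$ of $\mathcal I_M$ into sets of size $r$ contributes
$$
\pm\prod_{k=1}^K z_k^{\,S(\mathcal A_k')}\operatorname{Van}(\nu^\alpha:\alpha\in\mathcal A_k'),\qquad S(\mathcal A)=\sum_{\alpha\in\mathcal A}\alpha,
$$
where Van is the Vandermonde determinant.

The block $\mathcal A_1$ is the only set of size $r$ with minimal total weight. So $S(\mathcal A_1')=S(\mathcal A_1)$ forces $\mathcal A_1'=\mathcal A_1$, and the same argument applies successively to the other blocks. The monomial $\prod_kz_k^{S(\mathcal A_k)}$ therefore occurs in exactly one term. Its coefficient $\Delta_0$ satisfies $|\Delta_0|\ge e^{-Ern}$.

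*A large determinant.* The degree of $\Delta$ in each $z_k$ is at most $q=d'Mr$. Suppose a polynomial $Q$ of degree at most $q$ has a coefficient $b\ne0$. By (P1) and (P2), applied to a ball of $V$ containing $V\cap\mathbb D$,
$$
\mathbb P\big(|Q(z_k)/b|^{1/q}\le x\big)\le Cx\qquad(x>0).
$$
Hence $\mathbb E|Q(z_k)|^{-1/(2q)}\le C_1|b|^{-1/(2q)}$.

Let $\Delta_k(z_1,\dots,z_k)$ be the coefficient of $\prod_{l>k}z_l^{S(\mathcal A_l)}$ in $\Delta$. As a polynomial in $z_k$, it has $\Delta_{k-1}$ among its coefficients. Conditioning successively gives
$$
\mathbb E|\Delta|^{-1/(2q)}\le C_1^K|\Delta_0|^{-1/(2q)}.
$$
By Markov's inequality, with probability at least $1-e^{-u}$,
$$
\frac1n\log\frac1{|\Delta|}\le Er+2d'M\left(\log C_1+\frac uK\right). \tag{7}
$$

*Many small singular values.* Let $\|P\|=1$ and $\varepsilon=\max_{k,j}|P(\nu^jz_k)|$. As $Q$ ranges over the polynomials with exponents in $\mathcal I_{M/2}$, the products $PQ$ form a space of dimension $n/2^{d'}$. Their exponents lie in $\mathcal I_M$. Identifying a polynomial with its coefficient vector, (P3) gives
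$$
|\mathsf V(PQ)|\le n\varepsilon\|Q\|\le n\varepsilon\,2^{d'M}\|PQ\| .
$$
Thus at least $n/2^{d'}$ singular values of $\mathsf V$ are at most $n\varepsilon2^{d'M}$. All singular values are at most $n$. It follows that
$$
|\Delta|\le n^n\big(\varepsilon2^{d'M}\big)^{n/2^{d'}}.
$$
Together with (7) and $\log n\le d'M$, this proves the lemma. ∎

### 4.3. Randomized Designs

**Theorem 4.** *Let $X$ be real analytic, with a non-resonant stable equilibrium or periodic orbit whose basin contains $\mathcal Y$. Use a randomized design with $K\ge1$ experiments. For all sufficiently large $\ell$, the following holds with probability at least $1-e^{-c\sqrt\ell}$. Every $f\in H$ with*
$$
\|f\|_H\le1,\qquad |f(y^{(k)}(t))|\le e^{-\ell}\quad(k\le K,\ 0\le t\le\ell)
$$
*satisfies*
$$
\sup_{\mathcal D}|f|\le\exp\!\Big(-c\min\big\{(K\ell)^{1/d}\log\ell,\ \ell\big\}\Big).
$$

*Proof.* **Step 1: linearization.** Condition (6) implies that the eigenvalues, or multipliers, are distinct and have no resonances. Poincaré's theorem states that an analytic sink, or an invertible analytic contraction, with this property is analytically conjugate to its linear part [16, Ch. 5]. The conjugacy tangent to the identity is unique, and hence real.

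After diagonalizing and rescaling, we obtain a biholomorphic map $h$ on a neighborhood of $2\mathbb D$. It sends a real form $V$ to real points, and it has the following property.

- For an equilibrium, $d'=d$ and $\Phi_t(h(z))=h(e^{t\lambda}z)$ for $t\ge0$, with coordinatewise multiplication.
- For a periodic orbit, $d'=d-1$, the map $h$ parametrizes a transverse section, and the return map sends $h(z)$ to $h(\mu z)$.

The $k$th trajectory passes, within a bounded time, through a point $h(z_k)$ with $z_k\in V\cap\mathbb D$. The $z_k$ can be chosen independent, with uniformly bounded densities. For an equilibrium, take $z_k=h^{-1}(y^{(k)}(t_*))$ with a fixed large $t_*$. For a periodic orbit, cover $\mathcal Y$ by finitely many neighborhoods on which a hitting map to the section is a submersion, and use a measurable partition subordinate to this cover.

**Step 2: a polynomial inequality.** Let $M\ge2$ and $K\le M^{d-1}$ be powers of two. We verify the hypothesis of Lemma 3.

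For a periodic orbit, put $\tau=1$ and $\nu=\mu$. By (6), $|\nu^\alpha-\nu^\beta|\ge e^{-CM}$ for distinct $\alpha,\beta\in\mathcal I_M$. We may take $E=CM$, while $r=M^{d-1}/K$.

For an equilibrium, put $\tau=(2dM\max_i|\lambda_i|)^{-1}$ and $\nu=e^{\tau\lambda}$. Then $|\tau\langle\alpha,\lambda\rangle|\le\frac12$ on $\mathcal I_M$, and so
$$
|\nu^\alpha-\nu^\beta|\ge\frac cM\,|\langle\alpha-\beta,\lambda\rangle| .
$$
Now $r=M^d/K$ is a multiple of $M$. Each block is therefore a union of $r/M$ full lines in the first coordinate direction.

Fix $\alpha$ and one such line. As $\beta$ runs along the line, $\langle\alpha-\beta,\lambda\rangle$ runs through an arithmetic progression with step of modulus $|\lambda_1|$. Its $j$th smallest modulus is at least $(j-1)|\lambda_1|/2$. The smallest either corresponds to $\beta=\alpha$ or, by (6), is at least $e^{-AdM}$. The product of $|\nu^\alpha-\nu^\beta|$ over the points $\beta\ne\alpha$ of the line is thus at least
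$$
e^{-AdM}(M-1)!\,(c/M)^M\ge e^{-CM}.
$$
Multiplying over the lines and over $\alpha$ shows that we may take $E=C$.

In both cases, apply Lemma 3 with $u=M^{d-1}$, and note that $M\le M^d/K$. With probability at least $1-e^{-M^{d-1}}$,
$$
\|P\|\le e^{C_2M^d/K}\max_{k\le K,\ 0\le j<r}|P(\nu^jz_k)| \tag{8}
$$
for all $P$ with exponents in $\mathcal I_{M/2}$. Choose $b,B>0$, independent of $M$, such that $e^{-B\tau}\le|\nu_i|\le e^{-b\tau}$. We may assume that $C_2\ge b$.

By discarding experiments, we may assume that $K$ is a power of two and $K\le c_0\ell^{d-1}$, for a small constant $c_0$. This changes the exponent in the theorem by at most a constant factor. Let $M$ be the largest power of two with
$$
C_2M^d/K\le\ell/4 .
$$
Then $M\asymp(K\ell)^{1/d}$, and $K\le M^{d-1}$ if $c_0$ is small enough. Also $M^{d-1}\ge c\sqrt\ell$, so (8) holds with the required probability. The rest of the proof is deterministic.

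**Step 3: Taylor coefficients at the attractor.** For an equilibrium, let $g=f\circ h$. For a periodic orbit, let $g=f\circ\Phi_s\circ h$, where $s$ is any point of a fixed short interval $[0,s_0]$. By (2), $g$ is bounded by a constant on $2\mathbb D$. Thus $g=\sum_\alpha g_\alpha z^\alpha$ with $|g_\alpha|\le C2^{-|\alpha|}$.

Put $j_0=\lceil2\ell/(bM\tau)\rceil$. For large $\ell$, we have $\tau j_0\le3\ell/(bM)$ and $\tau r\le C\ell/M$. The points corresponding to indices $j<j_0+r$ are therefore reached by time $C+C\ell/M\le\ell$. Hence
$$
|g(\nu^jz_k)|\le e^{-\ell}\qquad(j_0\le j<j_0+r).
$$
For these $j$, every coordinate of $\nu^jz_k$ has modulus at most $e^{-2\ell/M}$. Let $P$ be the part of $g$ with exponents in $\mathcal I_{M/2}$. The omitted terms have degree at least $M/2$, so they contribute at most $Ce^{-\ell}$ at these points.

Apply (8) to the polynomial $z\mapsto P(\nu^{j_0}z)$. This gives
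$$
|g_\alpha|\le C\exp\!\left(-\frac{3\ell}4+\frac{3B\ell}{bM}|\alpha|\right)\qquad(\alpha\in\mathcal I_{M/2}).
$$
In particular, $|g_\alpha|\le Ce^{-\ell/2}$ whenever $|\alpha|\le bM/(12B)$.

**Step 4: extension to $\mathcal D$.** Put
$$
m=\left\lfloor\min\left\{\frac{bM}{12B},\ \frac{\ell}{2\log\ell}\right\}\right\rfloor .
$$
Then $e^{-\ell/2}\le m^{-m}$, so Step 3 gives $|g|\le Cm^{-m}$ on $m^{-1}\mathbb D$. It follows that $|f|\le Cm^{-m}$ on a real ball of radius $c/m$ about a fixed point $y_0$ of the attractor. For a periodic orbit, this ball is swept out as $s$ varies in $[0,s_0]$.

Let $Q$ be the Taylor polynomial of $f$ at $y_0$ of degree less than $m'=\lfloor m/2\rfloor$. On the small ball, (3) gives
$$
|Q|\le Cm^{-m}+2\left(\frac{C}{m\sqrt{m'}}\right)^{m'} .
$$
By (P2), passing to $\mathcal D$ costs a factor of at most $(Cm)^{m'}$. Using (3) once more, now on $\mathcal D$, we obtain
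$$
\sup_{\mathcal D}|f|\le C^m\big(m^{m'-m}+(m')^{-m'/2}\big)\le e^{-cm\log m}.
$$
Finally, $\log m\asymp\log\ell$, so $m\log m\asymp\min\{(K\ell)^{1/d}\log\ell,\ \ell\}$. ∎

The inequality holds simultaneously for all $f$, so it applies to the estimation error.

**Theorem 5.** *Let $F\in\mathcal S\cup\mathcal C$ be regular, as almost every such $F$ is. Use a randomized design and the standard schedule. There are $c,L_0>0$, depending on $F$, such that whenever $L\ge L_0$, $T\ge L^4$ and $1\le K\le L^{d-1}$, the estimator (5) satisfies*
$$
\sup_{\mathcal D}|\hat F-F|\le\exp\!\Big(-c\min\big\{(KL)^{1/d}\log L,\ L\big\}\Big)
$$
*with probability at least $1-e^{-c\sqrt L}$ over the design and the noise.*

*Proof.* Take $\bar F$ from Lemma 1. Apply Theorem 4, with $\ell=L/4$, to each component of $L^{-C}(\hat F-\bar F)$. The factor $L^C$ and the error $|F-\bar F|\le e^{-L}$ are absorbed by decreasing $c$. ∎

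### 4.4. Limits of Sequential Design

A reading is a nonlinear function of $F$, and experiments may be arbitrarily long. Nevertheless, an entire trajectory can be reproduced, far below the noise level, from few linear measurements of $F$.

**Lemma 6.** *Let $F\in\mathcal S$ be entire. There are $\omega\in(0,1)$ and $C_0$, which can be chosen locally uniformly in $F$, with the following properties for every $y\in\mathcal Y$.*

1. *We have $|\Phi_t(y)-y_*|\le Ce^{-t/C_0}$. The trajectory extends holomorphically, with bound $C_0$, to each disc $|w-t|\le2\omega(1+t)$, $t\ge0$.*
2. *For large $L$, a curve within $e^{-3L}$ of $\Phi_t(y)$ for all $t\ge0$ can be computed from at most $CL\log L$ linear functionals of $F$. Each functional is chosen using only $y$, $G$, $L$, $\omega$, $C_0$ and the preceding values.*

*Here $C$ depends on $F$ only through $C_0$.*

*Proof.* Choose a compact neighborhood $\mathcal K$, inside the basin, of the closure of all forward trajectories from $\mathcal Y$. After a bounded time, $\mathcal K$ enters a neighborhood of $y_*$ where the flow contracts in an adapted norm. Thus
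$$
|\Phi_t(x)-\Phi_t(x')|\le C_0e^{-t/C_0}|x-x'|\qquad(x,x'\in\mathcal K,\ t\ge0). \tag{9}
$$

The field $X$ is holomorphic and Lipschitz on a complex neighborhood of $\mathcal K$. Near $y_*$, Gronwall's inequality gives $|\Phi_w(x)-y_*|\le e^{C|w|}|x-y_*|$ for complex time $w$. After enlarging $C_0$, the map $w\mapsto\Phi_w(x)$ is therefore holomorphic and bounded by $C_0$ on the disc
$$
|w|\le C_0^{-1}\left(1+\log_+\frac1{|x-y_*|}\right),\qquad x\in\mathcal K. \tag{10}
$$
These bounds persist, with slightly larger constants, under small holomorphic perturbations of $F$. Choose $\omega$ so that the radius in (10) is at least $2\omega(1+t)$ whenever $|x-y_*|\le(C_0\operatorname{diam}\mathcal K+1)e^{-t/C_0}$. This proves the first statement.

For the second, set $t_0=0$ and $t_{j+1}=t_j+\omega(1+t_j)$. Stop at the first $t_j\ge4C_0L$, which takes $O(\log L)$ steps. Start from $x_0=y$. On $[t_j,t_{j+1}]$, use the Taylor polynomial of degree $N'=\lceil10L\rceil$ of the solution through $x_j$, and let $x_{j+1}$ be its final value. After the last step, keep the curve constant.

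We show by induction that the error up to the last step is at most $e^{-6L}$. If this holds at $t_j<4C_0L$, then
$$
|x_j-y_*|\le(C_0\operatorname{diam}\mathcal K+1)e^{-t_j/C_0}.
$$
The next step thus uses at most half the radius in (10), and its local error is at most $C_02^{-N'}$. By (9), the accumulated error is at most $C2^{-N'}\log L\le e^{-6L}$. After the last step, the true trajectory stays within $Ce^{-4L}$ of $y_*$. The total error is therefore at most $e^{-3L}$ at all times.

It remains to count functionals. The Taylor coefficients $v_i$ of the solution through $v_0=x_j$ obey
$$
(i+1)v_{i+1}=[w^i]\,(G+F)(v_0+v_1w+\dots+v_iw^i).
$$
Once $v_0,\dots,v_i$ are known, the right side requires $d$ linear functionals of $F$. Each step thus uses $dN'$ functionals. ∎

**Theorem 7.** *For every $\eta>0$ there are $C$ and $L_0$ such that, if $L\ge L_0$ and $1\le K\le L^{d-1}$, every sequential procedure satisfies*
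$$
\mathbb P\Big(F\in\mathcal S\ \text{ and }\ \|\hat F-F\|_{L^2(\mathcal D)}\le\exp\!\big(-C(KL\log L)^{1/d}\log L\big)\Big)\le\eta .
$$
*The probability includes the GP prior on $F$.*

*Proof.* By local uniformity and separability, we can fix constants for which Lemma 6 holds on an event $\mathcal S'\subset\mathcal S$ with $\mathbb P(\mathcal S\setminus\mathcal S')\le\eta/3$. With these constants, the algorithm of Lemma 6 is defined for every entire $F$, although it need not be accurate outside $\mathcal S'$.

Run the given procedure on the simulated curves, adding Gaussian noise as in Section 2.2. For $F\in\mathcal S'$, the chain rule bounds the Kullback–Leibler divergence between the real and simulated records by
$$
\frac{KTe^{-6L}}{2\sigma^2}=\frac12Ke^{-5L}.
$$
By Pinsker's inequality, their total variation distance is at most $\eta/3$ for large $L$.

Now consider the simulated procedure under the full prior. Condition on the noise variables and on the procedure's internal randomness, which are independent of $F$. The estimate is then a function of at most $n_0=CKL\log L$ adaptively chosen linear functionals of $F$. Each functional is a finite combination of derivatives at a point.

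Given their values, $F$ has the same Gaussian conditional law as if those functionals had been fixed in advance. This follows by conditioning on one value at a time, since each choice is determined by the earlier values; see also [12, Ch. 6].

Choose $m\le Cn_0^{1/d}$ with $\dim H_m>n_0$. There is a unit vector $f\in H_m$ such that all the functionals annihilate $f\mathbf e_1$, where $\mathbf e_1$ is the first coordinate vector. Under the conditional law,
$$
F=a\xi f\mathbf e_1+F',
$$
where $\xi\sim\mathcal N(0,1)$ is independent of $F'$.

Given $F'$, the values of $\xi$ for which $\|\hat F-F\|_{L^2(\mathcal D)}\le\varepsilon$ form an interval of length at most $2\varepsilon/(a\|f\|_{L^2(\mathcal D)})$. By (4), its probability is at most $C\varepsilon e^{Cm\log m}$. Since $\log m\le C\log L$, this is at most $\eta/3$ for the threshold in the theorem, provided its constant is large enough. Adding the three contributions completes the proof. ∎

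For $K\le L^{d-1}/(\log L)^d$, the minimum in Theorem 5 is its first term. The constants in that theorem can be made uniform outside an event of arbitrarily small prior probability. Theorems 5 and 7 therefore give (1).

### 4.5. Short Experiments and Posterior Variance

The standard schedule has duration about $L$. Consistency does not require the duration to grow.

**Corollary 8.** *Let $F\in\mathcal S$ be regular, and fix any $t_f>0$. Perform one randomized experiment, with $T\ge L^4$ equally spaced readings in $[0,t_f]$. There is $\kappa>0$, depending on $F$ and $t_f$, such that*
$$
\sup_{\mathcal D}|\hat F-F|\le e^{-L^\kappa}
$$
*with probability tending to one as $L\to\infty$.*

*Proof.* Let $f$ be a component of $L^{-C}(\hat F-\bar F)$ from Lemma 1, and put $v=f\circ y^{(1)}$. Then $|v|\le e^{-L/4}$ on $[0,t_f]$. By Lemma 6 and (2), $v$ is holomorphic and uniformly bounded on the discs $|w-t|\le2\omega(1+t)$.

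Normalize this bound to one. For $t\ge t_f$, the interval $[0,t]$ occupies a fixed fraction of the diameter of the disc centered at $t$. The two-constants theorem therefore extends a bound $\varepsilon$ on $[0,t]$ to a bound $\varepsilon^\gamma$ on $[0,t+\omega(1+t)]$, with $\gamma>0$ independent of $t$.

Iterating $O(\log(2+t))$ times gives
$$
|v(t)|\le C\exp\!\big(-cL(2+t)^{-\beta}\big)
$$
for some $\beta>0$. Thus $|v|\le e^{-\ell}$ on $[0,\ell]$, where $\ell=c'L^{1/(1+\beta)}$. Theorem 4 with $K=1$ completes the proof. ∎

In [1], the visited states $y_j$ are treated as known inputs, and $F(y_j)$ is observed with noise of variance $\sigma^2$. The usual GP formula for the posterior variance of one component is then equivalent to
$$
\operatorname{var}(y)=\sup\Big\{f(y)^2:\ a^{-2}\|f\|_H^2+\sigma^{-2}\sum_jf(y_j)^2\le1\Big\}. \tag{11}
$$
Indeed, the posterior covariance is the reproducing kernel of the squared norm in this constraint. This variance obeys the same law as the estimation error.

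**Corollary 9.** *Let $F\in\mathcal S$ be regular. Let $L$ be large, $T\ge L^4$ and $K\le L^{d-1}/(\log L)^d$. For a randomized design with the standard schedule, with probability at least $1-e^{-c\sqrt L}$,*
$$
\sup_{\mathcal D}\operatorname{var}\le\exp\!\big(-c(KL)^{1/d}\log L\big).
$$
*For every choice of $K$ initial conditions in $\mathcal Y$ and $T$ reading times per experiment,*
$$
\sup_{\mathcal D}\operatorname{var}\ge\exp\!\big(-C(KL\log L)^{1/d}\log L\big).
$$

*Proof.* A function admissible in (11) has norm at most $a$. Its rms on each unit interval of each trajectory is at most $\sigma/\sqrt{T_1}$. The last paragraph of the proof of Lemma 1 shows that it is at most $e^{-L/4}$ along the trajectories. Theorem 4 gives the first bound.

For the second, use the nodes $t_j\le4C_0L$ from the proof of Lemma 6. Require each $f\circ y^{(k)}$ to vanish to order $\lceil10L\rceil$ at each node. These are at most $CKL\log L$ linear conditions. They have a unit solution $f\in H_m$ with $m\le C(KL\log L)^{1/d}$.

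By the Schwarz lemma, $|f\circ y^{(k)}|\le C2^{-10L}$ on $[0,4C_0L]$. Afterwards the trajectory moves by at most $Ce^{-4L}$. Thus $\sigma^{-2}\sum_jf(y_j)^2\le Ke^{-5L}\le1$. A constant multiple of $f$ is admissible in (11), and (4) gives the result. ∎

## 5. Examples

### 5.1. A Damped Rotation

The first system studied in [1] has
$$
G(y)=\begin{pmatrix}0.02&0.10\\-0.10&-0.06\end{pmatrix}y,\qquad F(y)=0.01\,(y_1^2,\ y_2^2)^\top .
$$
The eigenvalues at the origin are $-0.02\pm i\sqrt{0.0084}$. Every stable planar focus satisfies (6), because $|\langle n,\lambda\rangle|\ge\min\{|\operatorname{Re}\lambda_1|,|\operatorname{Im}\lambda_1|\}$ for $n\ne0$.

Polynomials have feature coefficients of polynomial growth. Indeed, the constant function has coefficient $\sqrt{(2\beta)!}/(2^{|\beta|}\beta!)\le1$ at $\alpha=2\beta$ and zero elsewhere, and $y_i\phi_\alpha=\sqrt{\alpha_i+1}\,\phi_{\alpha+\mathbf e_i}$. So this $F$ is regular whenever $\mathcal Y$ lies in the basin of the origin. By Theorem 5, one experiment recovers it on any fixed ball with error at most $\exp(-c\sqrt L\log L)$.

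### 5.2. Sharpness for Linear Flows

For a stable linear field $X$, the exponent in Theorem 4 is optimal up to its constant when $K\le\ell^{d-1}/(\log\ell)^d$. The gap in (1) therefore cannot be closed by improving that theorem under its present hypotheses.

To see this, consider unit vectors $f=\phi_0Q$ in the span of the $\phi_\alpha$ with $m/2\le|\alpha|\le m$. Cauchy–Schwarz gives $|Q(z)|\le2\max\{|z|^{m/2},|z|^m\}$ on $\mathbb C^d$. Hence $|Q\circ y^{(k)}|\le e^{-\ell}$ after time $t_1=C(1+\ell/m)$. Since the flow is linear, we also have $|Q\circ y^{(k)}|\le e^{C(m+\ell)}$ on the complex disc $|w|\le2t_1$.

By the Schwarz lemma, vanishing to order $C'(m+\ell)$ at time zero gives $|Q\circ y^{(k)}|\le e^{-\ell}$ on $[0,t_1]$ as well. The space has dimension at least $cm^d$. All $K$ sets of conditions can therefore be met with $m=\lceil C''(K\ell)^{1/d}\rceil$. By (4), the resulting function satisfies
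$$
\sup_{\mathcal D}|f|\ge\exp\!\big(-C(K\ell)^{1/d}\log\ell\big).
$$

### 5.3. A Resonant Approximate Model

Let $G(y)=-y$. The $K$ trajectories of the approximate model lie on $K$ lines. Multiplying $\phi_0$ by $K$ suitable linear forms gives a nonzero element of $H$ that vanishes on all of them. Thus non-resonance cannot simply be dropped from Theorem 4.

By (11), the maximal posterior variance computed along these fixed approximate trajectories stays bounded away from zero as $L\to\infty$. Yet $\mathcal S$ has probability close to one when $a$ is small. On that event, for a randomized design, Corollary 9 shows that the variance along the true trajectories tends to zero in probability. The unknown correction breaks the resonance, and this is what allows it to be learned from a fixed number of experiments.

## 6. Conclusions and Future Extensions

For an analytic model with a Gaussian-kernel correction and a stable equilibrium attracting the admissible initial conditions, we have determined the logarithm of the optimal error within a factor $(\log L)^{1/d}$, in the range stated in (1). The number of experiments and the log signal-to-noise ratio contribute through their product. Random initial conditions achieve this law, and sequential design cannot change its exponent.

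The results are asymptotic, and the constants depend on the attractor. They leave room for optimized designs, such as those of [1], to help substantially at moderate noise levels.

Several questions remain open. We have not closed the factor $(\log L)^{1/d}$. We have not identified the best exponent for a fixed time window, or proved a matching limit for periodic orbits. Conservative systems, including the gravitational example of [1], lack the contraction used here and are not covered.
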